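\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bf Hash + Abstain: Inner-Product Retrieval\\ Takes About $(1-\rho)\ln n$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sketches such as OPORP~\citep{li2023oporp} shorten embedding vectors, without looking at the data, so that retrieval can be done with $k$-dimensional inner products. They are usually judged by the variance of a cosine estimate. We ask how small $k$ can be for \textbf{retrieval itself}, when the query and the database may use arbitrary nonlinear encoders.

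\vspace{0.1in}

\noindent Suppose one database vector has cosine at least $\rho\geq 1/2$ with the query, $n$ others have cosine at most $1/4$, and the first should get the top score with probability $0.95$. We determine the optimal dimension up to a factor $O((\ln\ln n)^2)$, uniformly in $\rho$:
\begin{align}\notag
\Omega\left(\frac{(1-\rho)\ln n}{\ln\ln n}\right)\ \leq\ k\ \leq\ O\big(1+(1-\rho)\ln n\,\ln\ln n\big).
\end{align}
Random projections need order $\ln n/\ln\frac{2}{1-\rho}$ dimensions. The result has three parts:
\begin{itemize}
\item The upper bound comes from a new pair of encoders, \textbf{Hash + Abstain}. They also achieve $k=O(1+\sqrt{1-\rho}\,\ln n)$, and $k=O(1)$ when $1-\rho=O(1/\ln n)$.
\item The lower bound holds for all encoders whose stored coordinates have $(\ln n)^{O(1)}$ bits, even on random data. With $w$-bit coordinates it reads $k\ln(2kw)=\Omega((1-\rho)\ln n)$.
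\item Two different encoders are necessary. If one encoder is used on both sides and followed by normalization, then random projections are optimal up to a constant factor, as soon as $(1-\rho)\ln n$ exceeds a constant.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In embedding-based retrieval, a query $q\in\R^D$ is compared with database vectors $u_0,\dots,u_n\in\R^D$, all of unit length. To reduce the cost, one replaces the cosine $\ip{q}{u_i}$ by a score
\begin{align}\notag
\ip{f(q)}{g(u_i)},\hspace{0.3in} f(q),\ g(u_i)\in\R^k,\hspace{0.3in} k\ll D.
\end{align}
We call the encoders $f$ and $g$ the two \emph{towers}. They are \emph{oblivious} if they are chosen before the data are seen. The score need not approximate the cosine. It only has to put the right vector first.

\begin{definition}\label{def:scheme}
Let $1/2\leq\rho<1$. An \emph{$(n,\rho)$ retrieval scheme} of dimension $k$ is a random pair of measurable maps $f,g$ from the unit sphere of $\R^D$ to $\R^k$ with the following property. For all unit vectors with $\ip{q}{u_0}\geq\rho$ and $\ip{q}{u_i}\leq 1/4$ for $1\leq i\leq n$,
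\begin{align}\notag
P\Big(\ip{f(q)}{g(u_0)}>\max_{1\leq i\leq n}\ip{f(q)}{g(u_i)}\Big)\geq 0.95 .
\end{align}
The scheme has \emph{word length} $w\geq1$ if the coordinates of $g$ are integers of absolute value at most $2^w$. It has \emph{one tower} if $f=g$ and all outputs are unit vectors.
\end{definition}

This paper shows that the smallest possible $k$ is $(1-\rho)\ln n$, up to factors of $\ln\ln n$ and an additive constant. Table~\ref{tab:summary} summarizes the results and Theorem~\ref{thm:main} states them formally.

\begin{table}[h]
\centering
\caption{Dimension of oblivious retrieval schemes. The first row assumes that $(1-\rho)\ln n$ exceeds a constant. The lower bounds assume that $D$ is at least a constant multiple of $\ln n$.\vspace{0.1in}}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Encoders & Dimension & Reference\\\midrule
One tower & $\Omega\big(\ln n/\ln\frac{2}{1-\rho}\big)$ & Theorem~\ref{thm:one}\\[0.04in]
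Hash + Abstain & $O\big(1+\min\{\sqrt{1-\rho},\ (1-\rho)\ln\ln n\}\ln n\big)$ & Theorem~\ref{thm:upper}\\[0.04in]
Any two towers, word length $w$ & $\Omega\big((1-\rho)\ln n/\ln(w\ln n)\big)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{OPORP and Random Projections}

OPORP~\citep{li2023oporp} is a one-tower method: a count-sketch with bins of equal length, followed by normalization. Its authors compute the variance of the cosine estimate and then study retrieval experimentally, as a function of $k$. On Gaussian data, the OPORP sketches of two vectors are $k$ independent pairs of correlated normal variables. Retrieval is then the decoding of a random code over a Gaussian channel~\citep{shannon1959}, whose threshold for fixed $\rho$ is $k\sim 2\ln n/\ln\frac1{1-\rho^2}$. For worst-case data, a standard estimate on spherical caps shows that normalized Gaussian projections succeed with $k=O(1+\ln n/\ln\frac2{1-\rho})$. Thus projections gain very little when the target is extremely close to the query.

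The Johnson--Lindenstrauss lemma~\citep{johnson1984} is known to be optimal for preserving all distances, even against nonlinear maps~\citep{larsen2017}; see \citet{jain2026} for the full parameter range. This does not settle the retrieval question. Projections that only preserve nearest neighbors can be shorter if the data have low doubling dimension~\citep{indyk2007}, or if many false candidates are allowed~\citep{anagnostopoulos2014}. We use neither relaxation. \citet{bangachev2026} study embeddings fitted to a known relevance matrix, which is a different problem from the oblivious one.

\subsection{Hashing, Asymmetric Encoders, and Sign-Rank}

Locality-sensitive hashing does exploit a close target. In Euclidean space it has exponent about $1/c^2$, where $c$ is the ratio of the far distance to the near distance~\citep{andoni2006}, and this order is optimal~\citep{motwani2007}. Here $c^2$ is of order $1/(1-\rho)$. \citet{jegou2008} proposed to consult only those hash tables in which the query is well inside its cell. Our encoder builds on both ideas. Different maps for queries and data were used for inner-product search by \citet{shrivastava2014}; see also \citet{neyshabur2015}.

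Lower bounds for arbitrary encoders are questions about sign-rank. \citet{hatami2023} and \citet{frick2026} use topology to bound the sign-rank of the Gap Hamming problem. Their results require a correct answer on every promised pair, whereas a retrieval scheme may fail on a constant fraction of the near pairs. \citet{bindua2026} study an error-tolerant version of sign-rank. We are not aware of earlier upper or lower bounds that give the factor $1-\rho$ for inner-product retrieval.

\subsection{One Tower versus Two Towers}

The two models differ sharply. Take $1-\rho=A/\ln n$ for a large constant $A$. Every one-tower scheme then needs $\Omega(\ln n/\ln\ln n)$ dimensions, while $O(1)$ dimensions suffice with two towers. For fixed $\rho$ and $n\to\infty$, the second tower saves a factor of order at least $(1-\rho)^{-1/2}/\ln\frac{2}{1-\rho}$.

The reason is that a query can tell which of its own hash values are likely to survive a small perturbation. With a separate query encoder, it can give weight zero to the others.

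\section{The Proposed Algorithm of Hash + Abstain}

We describe the algorithm for arbitrary points of $\R^D$. After scaling, the target is within distance $1/c$ of the query and the other points are at distance at least $1$.

\subsection{The Procedure of Hash + Abstain}

Let $t$ be a positive integer, $\varphi$ the standard normal density on $\R^t$, and $K=\lceil e^{t/9}\rceil$. One \emph{block} is built as follows.
\begin{itemize}
\item Draw a $t\times D$ matrix $G$ of independent $N(0,1)$ entries.
\item Draw a Poisson process $\{(p_j,s_j)\}$ of unit intensity on $\R^t\times(0,\infty)$. Give each of its points an independent uniform label in $\{1,\dots,K\}$.
\item (\emph{Hash}) For a vector $u$, put $\Gamma_j(u)=s_j/\varphi(p_j-Gu)$. Let $h(u)$ be the point $j$ with the smallest $\Gamma_j(u)$, and let $\ell(u)$ be its label.
\item (\emph{Abstain}) For the query, put $\chi(q)=1$ if the second smallest $\Gamma_j(q)$ is at least twice the smallest, and $\chi(q)=0$ otherwise. The block is \emph{active} if $\chi(q)=1$.
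\end{itemize}
The hash applies the Poisson functional representation~\citep{li2018strong} to the law $N(Gu,I_t)$. It is almost surely well defined for each fixed vector.

Take $m$ independent blocks, let $k=2m$, and define
\begin{align}\notag
f(q)=\big(2\chi_b(q)\ell_b(q),\ -\chi_b(q)\big)_{b=1}^m,\hspace{0.4in} g(u)=\big(\ell_b(u),\ \ell_b(u)^2\big)_{b=1}^m .
\end{align}
Placing labels on a parabola is the folklore way to test equality with an inner product. It gives
\begin{align}\label{eqn:penalty}
\ip{f(q)}{g(u)}=\sum_{b=1}^m\chi_b(q)\ell_b(q)^2-S(u),\hspace{0.3in} S(u)=\sum_{b=1}^m\chi_b(q)\big(\ell_b(q)-\ell_b(u)\big)^2 .
\end{align}
So the top score goes to the vector with the smallest penalty $S(u)$.

\subsection{The Choice of $t$ and $m$}

Assume $c\geq1200$; we make no attempt to optimize constants. Put $L=\max\{\ln n,300\}$ and
\begin{align}\label{eqn:par}
\lambda=\min\Big\{\frac c2,\ 100+5\ln\Big(1+\frac{L}{c^2}\Big)\Big\},\hspace{0.2in}
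t=\Big\lfloor\min\Big\{\frac{c^2}{8\lambda},\ L\Big\}\Big\rfloor,\hspace{0.2in}
m=\Big\lceil\frac{200L}{t}\Big\rceil .
\end{align}
Note that $t\geq300$. An active block will match a far vector with probability $e^{-\Omega(t)}$, and miss the target with probability $e^{-\Omega(\lambda)}$. Abstention makes both possible whenever $t\lambda=O(c^2)$ and $\lambda\leq c/2$.

\subsection{Comparison with OPORP}

Hash + Abstain does not estimate cosines, it must be tuned to the two distance thresholds, and its encoder is much slower than that of OPORP. Its advantage is the number of coordinates. It stores $O(\ln n)$ bits per vector, the same order as a binary code, so the small dimension is not paid for by extra storage.

\section{Theoretical Analysis of the Retrieval Dimension}

Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $C$ denotes absolute constants. We begin with a single block.

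\begin{lemma}\label{lem:block}
Let $1\leq\lambda\leq c/2$ and $t\lambda\leq c^2/8$. Then $P(\chi(q)=1)=1/2$, and
\begin{align*}
&P\big(\chi(q)=1,\ \ell(u)\neq\ell(q)\big)\leq 2e^{-0.4\lambda} &&\text{if } |u-q|\leq 1/c,\\
&P\big(\ell(u)=\ell(q)\mid\chi(q)=1\big)\leq 3e^{-t/9} &&\text{if } |u-q|\geq 1 .
\end{align*}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:block}:} Given $G$, the pairs $(\zeta_j,\Gamma_j)=(p_j-Gq,\Gamma_j(q))$ form a Poisson process with intensity $\varphi(\zeta)\,d\zeta\,d\Gamma$. Hence, after sorting, $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate process, the $\zeta_j$ are independent $N(0,I_t)$ marks, and all of these are independent of $G$. The ratio $\Gamma_1/\Gamma_2$ is uniform on $[0,1]$, which proves the first claim. Put $z=G(u-q)\sim N(0,|u-q|^2I_t)$, so that
\begin{align}\notag
\Gamma_j(u)=\Gamma_j\exp\big(-\ip{\zeta_j}{z}+|z|^2/2\big).
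\end{align}

Let $|u-q|\leq1/c$. If $\chi(q)=1$ and $h(u)\neq h(q)$, then $2\leq\Gamma_j/\Gamma_1\leq e^{\ip{\zeta_j-\zeta_1}{z}}$ for some $j\geq2$. With $W=\ip{\zeta_2-\zeta_1}{z}$, the expected number of such $j$ is
\begin{align}\notag
E(\Gamma_1)\,E(e^W-2)_+\leq 2^{1-\lambda}Ee^{\lambda W}=2^{1-\lambda}Ee^{\lambda^2|z|^2}\leq 2^{1-\lambda}\Big(1-\frac{2\lambda^2}{c^2}\Big)^{-t/2}\leq 2^{1-\lambda}e^{2t\lambda^2/c^2}.
\end{align}
The last step uses $2\lambda^2/c^2\leq1/2$. Since $2t\lambda^2/c^2\leq\lambda/4$, this is at most $2e^{-0.4\lambda}$.

Let $|u-q|\geq1$. Given $G$, the locations $p_{h(q)}$ and $p_{h(u)}$ have laws $N(Gq,I_t)$ and $N(Gu,I_t)$. They therefore coincide with probability at most $\int\sqrt{\varphi(\zeta)\varphi(\zeta-z)}\,d\zeta=e^{-|z|^2/8}$. Averaging over $G$ gives $P(h(u)=h(q))\leq(5/4)^{-t/2}\leq e^{-t/9}$. Conditioning on $\chi(q)=1$ at most doubles this probability. Two distinct points share a label with probability $1/K\leq e^{-t/9}$. $\hfill\qed$

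\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Let $c\geq1200$, $n\geq2$, $|u_0-q|\leq1/c$, and $|u_i-q|\geq1$ for $1\leq i\leq n$. With the parameters~\eqref{eqn:par}, Hash + Abstain gives $u_0$ the strictly largest score with probability at least $0.95$. Its dimension and word length satisfy
\begin{align}\notag
k\leq C\Big(1+\frac{\ln n}{c^2}\min\Big\{c,\ \ln\Big(2+\frac{\ln n}{c^2}\Big)\Big\}\Big),\hspace{0.4in} kw\leq C\ln n .
\end{align}
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:upper}:} See Appendix~\ref{proof:upper}. $\hfill\qed$

\subsection{The Lower Bound for Two Towers}

The lower bounds hold on random data. In the \emph{planted model} with correlation $\rho$, the query $X$ and the vectors $Y_1,\dots,Y_n,\xi$ are independent $N(0,I_D)$, and the target is $Y=\rho X+\sqrt{1-\rho^2}\,\xi$.

\begin{theorem}\label{thm:lower}
Let $0<\rho<1$ and $w\geq1$. Let $f,g:\R^D\to\R^k$ be measurable, and let the coordinates of $g$ be integers of absolute value at most $2^w$. Suppose that in the planted model $\ip{f(X)}{g(Y)}>\max_i\ip{f(X)}{g(Y_i)}$ with probability at least $0.9$. Then
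\begin{align}\notag
(1-\rho)\ln n\leq Ck\ln(2kw).
\end{align}
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} See Appendix~\ref{proof:lower}. $\hfill\qed$

\vspace{0.1in}

Counting bits gives only $kw=\Omega(\ln n)$, which says nothing once $w\geq\ln n$. In Theorem~\ref{thm:lower} the word length appears inside a logarithm, and $f$ is unrestricted. The theorem also covers real vectors of norm at most $1$ if the target wins by a margin $\gamma\leq 1/2$. Indeed, rounding $g$ to multiples of $\gamma/(2\sqrt k)$ preserves the winner and gives $w=O(\ln(k/\gamma))$.

Here is the idea. Each query defines a halfspace of $\R^k$ that usually contains the target but has overall mass $O(1/n)$. If these halfspaces were disjoint, hypercontractivity would finish the proof, as in lower bounds for hashing~\citep{motwani2007}. However, they can overlap arbitrarily. We therefore build a hash function out of $g$: perturb the input independently up to $k+1$ times, encode the copies, and pick a random point of the parallelepiped they span. We show that two correlated inputs collide, in an $L^2$ sense, with probability $(2kw)^{-O(k)}$.

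This takes two lemmas. The first puts part of the distribution of the target in a well-rounded position. It is a version of the outlier removal lemma of \citet{blum1998} and \citet{dunagan2004}.

\begin{lemma}\label{lem:round}
Let $d\geq2$ and $w\geq 1$. Let $\mu$ be a probability measure on the nonzero vectors of $\mathbb{Z}^d\cap[-2^w,2^w]^d$, and let $A$ be a set of such vectors with $\mu(A)\geq1/2$. There are a nonempty $B\subseteq A$ and a linear bijection $T:\R^r\to\spn(B)$ such that $\tilde a=T^{-1}a$ satisfies
\begin{align}\notag
|\tilde a|\leq1\ \text{ for all } a\in B,\hspace{0.3in}\sum_{a\in B}\mu(a)\,\tilde a\tilde a^\top\succeq\epsilon I_r,\hspace{0.3in}\text{where }\ \epsilon=\frac1{128d^4w}.
\end{align}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:round}:} Put $\alpha=1/(8d^3w)$ and $R=\sqrt d\,2^w$. We maintain $B$ and $T$ with $|\tilde a|\leq1$ on $B$, starting from $B=A$. At the start, and whenever $\spn(B)$ shrinks, we take $T$ to be $R$ times an isometry onto $\spn(B)$.

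Suppose there is a unit vector $\theta\in\R^r$ for which the points $a\in B$ with $|\ip{\theta}{\tilde a}|\geq1/(4\sqrt r)$ have mass less than $\alpha$. Delete these points. If the span is unchanged, replace $T$ by $TU$, where $U$ multiplies $\theta$ by $1/4$ and, if $r>1$, multiplies $\theta^\perp$ by $\sqrt{r/(r-1)}$. The remaining points satisfy $|U^{-1}\tilde a|^2\leq\frac1r+\frac{r-1}r=1$, and $\det U\leq\sqrt e/4<1/2$.

The Jacobian $\det(T^\top T)^{1/2}$ is always at least $1$. Indeed, $B$ contains $r$ independent integer vectors. Their Gram determinant is at least $1$, and by Hadamard's inequality it is at most $\det(T^\top T)$. So there are at most $r\log_2R+1$ rounds at rank $r$, and at most $2d^3w$ rounds in total. They delete mass at most $1/4$, so $B$ never becomes empty. When the process stops, every unit $\theta$ has $\sum_{a\in B}\mu(a)\ip{\theta}{\tilde a}^2\geq\alpha/(16r)\geq\epsilon$. $\hfill\qed$

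\vspace{0.1in}

The second lemma shows that the distribution does not flatten much when half of the noise is revealed. It is a determinant form of reverse hypercontractivity~\citep{borell1982}; see \citet{beigi2020} for other matrix forms. Its exponent does not depend on the size of the matrix, and this is why Theorem~\ref{thm:lower} is nearly linear in $k$.

\begin{lemma}\label{lem:det}
Let $Q$ be a measurable map from $\R^D$ to symmetric $r\times r$ matrices with $0\preceq Q\preceq I_r$, and let $\xi,\xi'$ be independent $N(0,I_D)$. Then
\begin{align}\notag
E_{\xi'}\det\Big(E_\xi\,Q\Big(\frac{\xi'+\xi}{\sqrt2}\Big)\Big)\ \geq\ \big(\det E\,Q(\xi)\big)^2 .
\end{align}
\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:det}:} See Appendix~\ref{proof:det}. $\hfill\qed$

\subsection{The Lower Bound for One Tower}

A one-tower scheme ranks vectors by the Euclidean distance between their sketches. The next result covers every such ranking, at any precision.

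\begin{theorem}\label{thm:one}
Let $0<\rho<1$ and let $g:\R^D\to\R^k$ be measurable. Suppose that in the planted model $|g(X)-g(Y)|<\min_i|g(X)-g(Y_i)|$ with probability at least $0.9$. Then
\begin{align}\notag
\ln n\leq C\Big(k\ln\frac2{1-\rho}+\frac1{1-\rho}\Big).
\end{align}
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:one}:} See Appendix~\ref{proof:one}. $\hfill\qed$

\subsection{The Optimal Dimension}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\geq2$ and $1/2\leq\rho<1$. Write $\kappa=(1-\rho)\ln n$.
\begin{enumerate}
\item[(a)] For every $D$ there is an $(n,\rho)$ retrieval scheme with $kw\leq C\ln n$ and
\begin{align}\notag
k\leq C\big(1+\kappa\min\{(1-\rho)^{-1/2},\ \ln(2+\kappa)\}\big).
\end{align}
\item[(b)] If $D\geq C\ln n$, every $(n,\rho)$ retrieval scheme with word length $w$ has $k\ln(2kw)\geq\kappa/C$.
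\item[(c)] If $D\geq C\ln n$ and $\kappa\geq C$, every one-tower $(n,\rho)$ retrieval scheme has $k\geq\ln n/\big(C\ln\frac2{1-\rho}\big)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:} For (a), the target is within $\sqrt{2(1-\rho)}$ of the query and the other vectors are at distance at least $\sqrt{3/2}$. So $c^2=3/(4(1-\rho))$. If $c\geq1200$, rescale and apply Theorem~\ref{thm:upper}. Otherwise $1-\rho$ is bounded below, and we need only $k=O(\ln n)$ with $w=1$. Take $f=g$ to be the signs of $k$ Gaussian projections~\citep{charikar2002}. Each coordinate contributes $1-\frac2\pi\arccos\ip{q}{u}$ to the expected score. This is at least $1/3$ for the target and less than $1/6$ for the others, so Hoeffding's inequality and a union bound suffice.

For (b) and (c), take the planted model with correlation $\rho'=(1+\rho)/2$ and normalize all vectors before encoding. The cosine of $X$ and $Y$ is at least $1-|X-Y|^2/(2|X||Y|)$. It is therefore at least $\rho$ when $|X|^2,|Y|^2\geq3D/4$ and $|X-Y|^2\leq3(1-\rho')D$, and these three conditions fail with probability $e^{-\Omega(D)}$. Each $Y_i$ has cosine above $1/4$ with $X$ with probability $e^{-\Omega(D)}$. For $D\geq C\ln n$, the promise of Definition~\ref{def:scheme} thus holds with probability at least $0.99$. Some fixed pair $(f,g)$ then succeeds with probability at least $0.9$, and Theorems~\ref{thm:lower} and~\ref{thm:one} apply. In (c), the assumption $\kappa\geq C$ absorbs the term $1/(1-\rho')$. $\hfill\qed$

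\section{Conclusion}

Oblivious retrieval by inner products takes about $(1-\rho)\ln n$ dimensions, or $\ln n/c^2$ for approximation factor $c$. Normalized projections are optimal in order among one-tower encoders, but they can be far from optimal once the query has its own encoder.

Two questions remain open. First, the bounds differ by a factor of up to $(\ln\ln n)^2$. In particular, we do not know whether $\sqrt{1-\rho}\,\ln n$ is the right order when $\rho$ is fixed and $n\to\infty$. Second, we have not removed the logarithmic dependence on the word length from Theorem~\ref{thm:lower}; it enters only through Lemma~\ref{lem:round}.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

The parameters~\eqref{eqn:par} satisfy the hypotheses of Lemma~\ref{lem:block}. Since $t\geq\frac12\min\{c^2/(8\lambda),L\}$,
\begin{align}\label{eqn:m}
200\leq m\leq401+3200\lambda L/c^2\leq3200\lambda(1+L/c^2).
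\end{align}
The middle bound gives the stated dimension. The coordinates of $g$ are at most $K^2$, so $w=O(t)$ and $kw=O(mt)=O(L)$. By~\eqref{eqn:penalty}, it remains to show that $S(u_0)<m/8\leq S(u_i)$ for all $i\geq1$, with probability at least $0.95$.

\vspace{0.1in}
\noindent\emph{The target.} Suppose first that $\lambda=c/2$. Then $t\leq\lambda/2$, so $K^2\leq4e^{\lambda/9}$. Lemma~\ref{lem:block} and Markov's inequality give
\begin{align}\notag
P\big(S(u_0)\geq m/8\big)\leq8K^2\cdot2e^{-0.4\lambda}\leq64e^{-\lambda/4}<0.01 .
\end{align}
Otherwise $\lambda\geq100$ and $1+L/c^2\leq e^{0.2\lambda}$. By~\eqref{eqn:m} and a union bound over the blocks,
\begin{align}\notag
P\big(S(u_0)>0\big)\leq2me^{-0.4\lambda}\leq6400\lambda e^{-0.2\lambda}<0.01 .
\end{align}

\noindent\emph{The other vectors.} By Hoeffding's inequality, at least $m/4$ blocks are active, except with probability $e^{-m/8}\leq e^{-25}$. Condition on such a set of active blocks. The blocks remain independent. Labels are integers, so $S(u_i)<m/8$ forces $\ell_b(u_i)=\ell_b(q)$ in more than $m/8$ active blocks. By Lemma~\ref{lem:block} and $t\geq300$, this has probability at most
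\begin{align}\notag
2^m\big(3e^{-t/9}\big)^{m/8}\leq e^{-mt/100}\leq e^{-2L}.
\end{align}
Summing over $i$, the total failure probability is at most $0.01+e^{-25}+e^{-L}<0.05$. $\hfill\qed$

\section{Proof of Lemma~\ref{lem:det}}\label{proof:det}

We use three facts about symmetric matrices.
\begin{enumerate}
\item[(i)] If $0\prec R\preceq R'$, then $\ln R\preceq\ln R'$.
\item[(ii)] If $R\succ0$, then $\tr(RH)\leq\tr(R\ln R-R+e^H)$. This is Klein's inequality.
\item[(iii)] If $H$ is fixed and $H'$ is random, then $E\tr e^{H+H'}\leq\tr\exp(H+\ln Ee^{H'})$. This consequence of Lieb's concavity theorem is Corollary~3.3 of \citet{tropp2012}.
\end{enumerate}
Replacing $Q$ by $(1-\eta)Q+\eta I_r$ and letting $\eta\to0$ at the end, we may assume $Q\succeq\eta I_r$. For $1/2\leq t\leq1$, put
\begin{align}\notag
M_t(z)=E\,Q(z+\sqrt t\,\xi),\hspace{0.4in}\Phi(t)=-E\ln\det M_t(\sqrt{1-t}\,\xi').
\end{align}
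The map $M$ is smooth with bounded derivatives, and it solves $\partial_tM=\frac12\sum_i\partial_i^2M$.

Fix $(t,z)$, write $M=M_t(z)$, and define
\begin{align}\notag
R=M^{-1/2}Q(z+\sqrt t\,\xi)M^{-1/2},\hspace{0.3in} A_i=E(\xi_iR)=\sqrt t\,M^{-1/2}(\partial_iM)M^{-1/2}.
\end{align}
Then $ER=I_r$ and $R\preceq M^{-1}$. Let $H=\sum_i\xi_iA_i-\frac12\sum_iA_i^2$. Since $Ee^{\xi_iA_i}=e^{A_i^2/2}$, applying (iii) once for each coordinate gives $E\tr e^H\leq r$. By (ii) and then (i),
\begin{align}\label{eqn:grad}
\frac12\sum_i\tr A_i^2=E\tr(RH)\leq E\tr(R\ln R)\leq E\tr(R\ln M^{-1})=-\ln\det M .
\end{align}

Now differentiate $\Phi$. With $F=-\ln\det M$ we have
\begin{align}\notag
\partial_tF=-\frac12\sum_i\tr(M^{-1}\partial_i^2M),\hspace{0.3in}\partial_i^2F=-\tr(M^{-1}\partial_i^2M)+\frac1t\tr A_i^2 .
\end{align}
Evaluating at $z=\sqrt{1-t}\,\xi'$ and using~\eqref{eqn:grad},
\begin{align}\notag
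\Phi'(t)=E\Big(\partial_tF-\frac12\sum_i\partial_i^2F\Big)=-\frac1{2t}E\sum_i\tr A_i^2\geq-\frac{\Phi(t)}t .
\end{align}
So $t\Phi(t)$ is nondecreasing, and $\Phi(1/2)\leq2\Phi(1)=-2\ln\det EQ(\xi)$. By Jensen's inequality, the left side of the lemma is at least $e^{-\Phi(1/2)}$. $\hfill\qed$

\section{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

We use Gaussian hypercontractivity~\citep{nelson1973} in two standard forms. If $X$ and $Z$ are standard Gaussian vectors with correlation $\tau\in[0,1]$, then
\begin{align}\label{eqn:hyper}
\big\|E(\psi(Z)\mid X)\big\|_2\leq\|\psi\|_{1+\tau^2},\hspace{0.4in} E\big(\psi_1(X)\psi_2(Z)\big)\leq\|\psi_1\|_{1+\tau}\|\psi_2\|_{1+\tau}.
\end{align}

We may assume $n>10$. Put $\delta=10/n$, $d=k+1$, and $a(y)=(1,g(y))\in\mathbb{Z}^d$. The map $a$ has a finite range $\mathcal A$. An open halfspace $H=\{v\in\R^d:\ip{\theta}{v}>0\}$ is \emph{light} if $P(a(Y)\in H)\leq\delta$. A query $x$ is \emph{good} if some light $H$ has $P(a(Y)\in H\mid X=x)\geq1/2$.

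\vspace{0.1in}
\noindent\textbf{Step 1: At least half of the queries are good.} Let $F_x(s)=P(\ip{f(x)}{g(Y_1)}\geq s)$. Given $X$ and $Y$, retrieval succeeds with probability $(1-F_X(\ip{f(X)}{g(Y)}))^n$. Hence the event $F_X(\ip{f(X)}{g(Y)})\leq\delta$ has probability at least $0.9-e^{-10}>3/4$. By Markov's inequality, its conditional probability given $X=x$ is at least $1/2$ for a set of $x$ of measure at least $1/2$.

For such an $x$, let $s_x$ be the smallest attainable score with $F_x(s_x)\leq\delta$. The event says that the score is at least $s_x$. Choose $s'$ below $s_x$ and above all smaller attainable scores. Then $\theta=(-s',f(x))$ defines a light halfspace showing that $x$ is good.

\vspace{0.1in}
\noindent\textbf{Step 2: A family of functions with bounded overlap.} Let $\tau=\sqrt{2\rho^2/(1+\rho^2)}$ and generate $Y$ in two stages, with independent standard Gaussian $\xi',\xi$:
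\begin{align}\label{eqn:stages}
Z=\tau X+\sqrt{1-\tau^2}\,\xi',\hspace{0.2in} Y=\frac\rho\tau Z+\sqrt{1-\frac{\rho^2}{\tau^2}}\,\xi=\rho X+\sqrt{1-\rho^2}\,\frac{\xi'+\xi}{\sqrt2}.
\end{align}
Let $a_1,\dots,a_d$ be copies of $a(Y)$ that use the same $Z$ and independent copies of $\xi$. Let $\Pi_r=\{\sum_{i\leq r}t_ia_i:0<t_i<1\}$, and write $\vol$ for $r$-dimensional volume.

Consider triples $\omega=(V,v,s)$, where $V$ is one of the finitely many nonzero subspaces spanned by vectors of $\mathcal A$, $v\in V$, and $s>0$. Let $\nu$ be the sum over $V$ of Lebesgue measure on $V\times(0,\infty)$. With $r=\dim V$, define
\begin{align}\notag
\psi_\omega(z)=P\Big(\spn(a_1,\dots,a_r)=V,\ \ v\in\Pi_r,\ \ s\vol(\Pi_r)\leq1\ \Big|\ Z=z\Big),
\end{align}
and put $\bar\psi_\omega(x)=E(\psi_\omega(Z)\mid X=x)$. For linearly independent $a_1,\dots,a_r$, the admissible pairs $(v,s)$ have measure exactly $1$. Summing over $r$,
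\begin{align}\label{eqn:overlap}
\int\psi_\omega(z)\,d\nu(\omega)\leq d\hspace{0.3in}\text{for every } z .
\end{align}

\noindent\textbf{Step 3: An upper bound on collisions.} Let $\Lambda$ be the set of triples in which $v$ lies in some light halfspace. If a point of $\Pi_r$ lies in a halfspace $H$, then so does one of $a_1,\dots,a_r$. Therefore $E\psi_\omega(Z)\leq d\delta$ for $\omega\in\Lambda$. Put
\begin{align}\notag
\beta=\frac{1-\tau^2}{1+\tau^2}=\frac{1-\rho^2}{1+3\rho^2}\geq\frac{1-\rho}2 .
\end{align}
Since $0\leq\psi_\omega\leq1$, inequality~\eqref{eqn:hyper} gives $E\bar\psi_\omega(X)^2\leq(E\psi_\omega(Z))^{1+\beta}\leq(d\delta)^\beta E\psi_\omega(Z)$ for $\omega\in\Lambda$. By~\eqref{eqn:overlap},
\begin{align}\label{eqn:up}
E\int_\Lambda\bar\psi_\omega(X)^2\,d\nu(\omega)\leq d\,(d\delta)^\beta .
\end{align}

\noindent\textbf{Step 4: A lower bound on collisions.} Fix a good $x$ and its light halfspace $H$. In this step all expectations are conditional on $X=x$. Apply Lemma~\ref{lem:round} to the conditional law of $a(Y)$ and the set $\mathcal A\cap H$. We obtain $B\subseteq H$ and $T:\R^r\to V=\spn(B)$. Let $\Delta=\det(T^\top T)^{1/2}$.

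Define $J=|\det(\tilde a_1,\dots,\tilde a_r)|$ if $a_1,\dots,a_r\in B$, and $J=0$ otherwise. Hadamard's inequality gives $J\leq1$. For $z\in\R^D$, let $Q(z)=\tilde a\tilde a^\top$ if $a=a(\rho x+\sqrt{1-\rho^2}\,z)$ lies in $B$, and $Q(z)=0$ otherwise. Given $\xi'$, the $a_i$ are independent and identically distributed. Expanding the determinant and using~\eqref{eqn:stages},
\begin{align}\notag
E(J^2\mid\xi')=r!\,\det\Big(E_\xi\,Q\Big(\frac{\xi'+\xi}{\sqrt2}\Big)\Big).
\end{align}
By Lemma~\ref{lem:round} we have $0\preceq Q\preceq I_r$ and $EQ(\xi)\succeq\epsilon I_r$. So Lemma~\ref{lem:det} yields
\begin{align}\notag
EJ\geq EJ^2\geq\epsilon^{2r}\geq\epsilon^{2d}.
\end{align}

For this $V$, consider the set of triples
\begin{align}\notag
\Lambda_x=\big\{(V,v,s):\ v\in V\cap H,\ \ |T^{-1}v|\leq r,\ \ s\leq1/\Delta\big\}\subseteq\Lambda .
\end{align}
It has measure $\nu(\Lambda_x)\leq\Delta(2r)^r/\Delta\leq(2d)^d$. Suppose $J>0$. Then $a_1,\dots,a_r$ span $V$, every $v\in\Pi_r$ lies in $H$ and has $|T^{-1}v|\leq r$, and $\vol(\Pi_r)=J\Delta\leq\Delta$. So all triples with $v\in\Pi_r$ and $s\leq1/\Delta$ belong to $\Lambda_x$ and satisfy the event defining $\psi_\omega$. These triples have measure $J$. Hence $\int_{\Lambda_x}\bar\psi_\omega(x)\,d\nu\geq EJ\geq\epsilon^{2d}$, and by the Cauchy--Schwarz inequality,
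\begin{align}\label{eqn:low}
\int_\Lambda\bar\psi_\omega(x)^2\,d\nu(\omega)\geq\frac{\epsilon^{4d}}{(2d)^d}.
\end{align}

\noindent\textbf{Step 5: Comparing the bounds.} Step 1, \eqref{eqn:up} and~\eqref{eqn:low} give $(d\delta)^\beta\geq\epsilon^{4d}(2d)^{-d-1}$. That is,
\begin{align}\notag
\beta\ln\frac n{10d}\leq4d\ln(128d^4w)+(d+1)\ln(2d).
\end{align}
Since $(1-\rho)/2\leq\beta\leq1$ and $d\leq2k$, the theorem follows. $\hfill\qed$

\section{Proof of Theorem~\ref{thm:one}}\label{proof:one}

The proof follows a stationary random walk, in the spirit of the Markov type method of \citet{ball1992}. Assume $n>10$, put $\delta=10/n$, and let $\mu$ be the law of $g(Y)$. For $p\in\R^k$, let $R(p)$ be the largest radius for which the open ball around $p$ has $\mu$-measure at most $\delta$. The function $R$ is finite and $1$-Lipschitz.

If $|g(X)-g(Y)|\geq R(g(X))$, then the closed ball around $g(X)$ through $g(Y)$ has measure at least $\delta$. Retrieval then succeeds with conditional probability at most $e^{-10}$. Since $(X,Y)$ is exchangeable, with probability at least $0.8-2e^{-10}>3/4$ we have
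\begin{align}\label{eqn:step}
|g(X)-g(Y)|<\min\{R(g(X)),\ R(g(Y))\}.
\end{align}
On this event the two radii are positive and within a factor $2$ of each other.

For $\theta\in[0,1)$, say that $p$ has \emph{level} $j\in\mathbb{Z}$ if $R_j\leq R(p)<4R_j$, where $R_j=4^{j+\theta}$. For uniform $\theta$, two radii within a factor $2$ have the same level with probability at least $1/2$. Write $X\sim Y$ if~\eqref{eqn:step} holds and $g(X),g(Y)$ have the same level. We can fix $\theta$ so that $P(X\sim Y)\geq3/8$.

Let $N=2\lceil1/(1-\rho)\rceil$, and let $X_0,\dots,X_N$ be the stationary Gaussian Markov chain whose steps have correlation $\rho$. The operator $(\mathcal K\psi)(x)=E(1_{X\sim Y}\psi(Y)\mid X=x)$ is self-adjoint. Since $N$ is even, the spectral theorem and Jensen's inequality give
\begin{align}\label{eqn:walk}
P(X_0\sim X_1\sim\cdots\sim X_N)=\ip{1}{\mathcal K^N1}\geq\ip{1}{\mathcal K1}^N\geq(3/8)^N .
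\end{align}
On this event $g(X_0)$ and $g(X_N)$ have a common level $j$ and are within distance $4NR_j$.

For each $j$, tile $\R^k$ by cubes of side $R_j/(2\sqrt k)$. A \emph{cell} is a nonempty set consisting of the points of level $j$ in one such cube. The cells are disjoint. Each has measure at most $\delta$, because it lies in the open ball of radius $R(p)$ around any of its points $p$. Call two cells \emph{adjacent} if they have the same level $j$ and are within distance $4NR_j$; each cell is adjacent to itself. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes, a cell is adjacent to at most $(CN)^k$ cells.

The correlation of $X_0$ and $X_N$ is $\rho^N\leq1/3$. By~\eqref{eqn:hyper}, any two cells $A,A'$ satisfy
\begin{align}\notag
P\big(g(X_0)\in A,\ g(X_N)\in A'\big)\leq\big(\mu(A)\mu(A')\big)^{3/4}\leq\sqrt\delta\ \frac{\mu(A)+\mu(A')}2 .
\end{align}
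Summing over adjacent pairs and using~\eqref{eqn:walk}, we get $(3/8)^N\leq(CN)^k\sqrt\delta$. Taking logarithms proves the theorem. $\hfill\qed$

\end{document}
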